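\documentclass[11pt,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathcal{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\DWO}{2\text{-}\mathsf{WO}}
\newcommand{\MP}{\mathsf{MP}}
\newcommand{\NC}{\mathrm{NC}}
\newcommand{\Edge}{\mathsf{Edge}}
\newcommand{\Star}{\mathsf{Star}}

\title{Weighted $\MP(\CC,\DWO)$ is P-Complete or in $\NC^2$\\
for Every Hereditary Class $\CC$ of Complete Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen (2026) showed that a median dichotomous weak order of complete binary relations can be found in polynomial time by a minimum cut.
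We determine when this can be improved to polylogarithmic parallel time, assuming $\mathrm{P}\neq\NC$.
Let the ballots carry weights written in binary and come from a fixed class of complete relations that is closed under renaming and deleting alternatives.
The problem is P-complete if the class contains one of two explicit patterns of ties at every size, and it is in $\NC^2$ otherwise.
For example, it is P-complete for rankings with at most one tied pair, but in $\NC^2$ for approval ballots and for every fixed rating scale.
Without weights, three weak orders suffice to encode maximum bipartite matching in linear size.
\end{abstract}

\section{Introduction}

Given a list of binary relations, the median procedure~\cite{BM81} selects a relation of a prescribed type whose symmetric differences with them have the smallest total size.
We call the input relations \emph{ballots} and assume that they are \emph{complete} on a set~$\AAA$ of $m$ alternatives: for all $a,b\in\AAA$, a ballot contains $(a,b)$ or $(b,a)$.
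It \emph{ties} two distinct alternatives if it contains both pairs.
A \emph{profile}~$\RR$ is a list of ballots with positive integer weights.
Weights are written in binary, and a ballot of weight~$w$ stands for $w$ voters.

The output is a dichotomous weak order~($\DWO$).
It is given by a set $S\subseteq\AAA$: it ranks $S$ above $\AAA\setminus S$ and ties all other pairs.
Let $D(S)$ be the sum, over all voters, of the number of ordered pairs on which the voter and this order disagree.
A \emph{median} is a set minimizing~$D$, and $\MP(\RR,\DWO)$ is the minimum.
We allow $S=\emptyset$ and $S=\AAA$; Theorem~\ref{thm:main} also holds if they are excluded.

Following Chen~\cite{Chen26}, we write $N(a,b)$ for the number of voters who rank $a$ strictly above~$b$, and $E(a,b)$ for the number who tie them, with $E(a,a)=0$.
For a function $y$ on alternatives, $y(S)$ is its sum over~$S$.
For a symmetric function such as~$E$, the value $E(S)$ is its sum over the unordered pairs in~$S$.
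Tying $a$ and $b$ costs $N(a,b)+N(b,a)$, and ranking $a$ above $b$ costs $2N(b,a)+E(a,b)$.
Summing the difference over $a\in S$ and $b\notin S$ gives
\begin{align}\label{eq:D}
D(S)=D(\emptyset)+y(S)-2E(S),\quad\text{where } y(a)=\sum_{b\neq a}\bigl(E(a,b)+N(b,a)-N(a,b)\bigr).
\end{align}

The following is known.
\begin{itemize}
\item Chen~\cite{Chen26} minimizes $D$ in polynomial time by a minimum $s$-$t$-cut.
Her note is stated for reflexive relations. Its objective has no term for incomparable pairs, and it equals the number of disagreements when the ballots are complete.
\item If no ballot has a tie, then $\{a:y(a)<0\}$ is a median and no cut is needed.
For the related $(j,k)$-Kemeny rules, Zwicker~\cite{Zw18} showed that intractability starts at three input classes and three output classes.
\item If the output must be a linear order, then the problem is NP-hard for three voters~\cite{Mad26,Pet26}.
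\item Maximum flow is P-complete for binary capacities~\cite{GSS82,LW90}.
For unary capacities it reduces to bipartite matching~\cite{CSV84} and is in randomized $\NC$~\cite{KUW86}.
\end{itemize}

We ask for which ballots the median is as hard as the cut problem that Chen uses to compute it.
Such questions about the complexity inside~P have been studied for other voting rules~\cite{BFH09,CLPS17}, but to our knowledge not for this one.
Here $\NC^i$ refers to logspace-uniform circuits of bounded fan-in, polynomial size and depth $O(\log^i)$ in the input length, and $\NC$ is the union of these classes.
A P-complete problem is not in $\NC$ unless $\mathrm{P}=\NC$.

A class $\CC$ of complete relations on finite sets is \emph{hereditary} if it is closed under renaming and deleting alternatives.
In the problem \emph{weighted $\MP(\CC,\DWO)$} we are given an integer~$K$ and a profile~$\RR$ whose ballots are promised to lie in~$\CC$, and we ask whether $\MP(\RR,\DWO)\le K$.
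The \emph{tie graph} of a ballot has vertex set~$\AAA$ and the tied pairs as edges.
Two graphs on $r+2$ vertices decide the complexity:
\begin{itemize}
\item $\Edge_r$ consists of one edge and $r$ isolated vertices;
\item $\Star_r$ consists of a star with $r$ leaves and one isolated vertex.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $\CC$ be a hereditary class of complete relations.
\begin{itemize}
\item[(a)] If the tie graphs of $\CC$ include $\Edge_r$ for all $r$, or include $\Star_r$ for all $r$, then weighted $\MP(\CC,\DWO)$ is P-complete under logspace many-one reductions.
\item[(b)] Otherwise it is in $\NC^2$, and a median can be computed in $\NC^2$.
\end{itemize}
\end{theorem}

Neither family can be dropped from the condition, since for $r\ge2$ no member of one family is an induced subgraph of a member of the other.
For weak orders, ties are transitive, so $\Star_2$ never occurs.
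Moreover, $\Edge_r$ occurs exactly if some order in $\CC$ has a tie and at least $r+1$ indifference classes.
This gives the following special case.

\begin{corollary}\label{cor:wo}
Let $\CC$ be a hereditary class of weak orders.
If the non-linear orders in $\CC$ have a bounded number of indifference classes, then weighted $\MP(\CC,\DWO)$ is in $\NC^2$.
Otherwise it is P-complete.
\end{corollary}

For instance, approval ballots and ratings on a fixed scale are on the easy side, also when mixed with linear orders.
Truncated rankings, which tie all unlisted alternatives at the bottom, are on the hard side.

The binary weights in part~(a) are needed unless P is contained in randomized $\NC$, because without them Chen's network has polynomially bounded capacities.
For unweighted voters we show instead that three weak orders already encode maximum bipartite matching (Theorem~\ref{thm:three}).

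Section~\ref{sec:hard} proves part~(a).
It uses geometrically decreasing gate weights, as in~\cite{GSS82}, and a variant of the double-rail encoding of circuits~\cite{Gol77}.
The difficulty is that ballots with tie graph $\Star_r$ create far more unwanted ties than wanted ones.
Section~\ref{sec:easy} proves part~(b) without computing a flow.
It estimates marginal costs, fixes the clear cases, and recurses on the rest.
This plan comes from approximation schemes for dense and metric problems~\cite{AKK99,FK01,KS09}; see~\cite{BDLS13} for exact algorithms under a stability assumption.
We need no such assumption, because optimality itself forces most alternatives to be clear cases (Lemma~\ref{lem:margin}).

\section{Construction from Circuits}\label{sec:hard}

Let $\CC$ be as in Theorem~\ref{thm:main}(a).
We reduce from the P-complete problem of evaluating a topologically ordered circuit with constant inputs and binary NOR gates~\cite{GHR95}.

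\paragraph{Ballots.}
In a ballot with tie graph $\Edge_r$, call the ends of the edge \emph{special}.
For $\Star_r$, call the center and the isolated vertex special.
The other $r$ alternatives form a tournament, and a constant fraction of them relate to the two special alternatives in the same way.
Every tournament on $2^j$ vertices has a transitive subtournament on $j$ vertices.
Hence $\CC$ contains arbitrarily large ballots with a tie graph from the given family in which the non-special alternatives are linearly ordered and all relate to the special ones in the same way.
Up to renaming, such a ballot is determined by its size and one of finitely many patterns.
Some pattern occurs for infinitely many sizes, and by heredity for all sizes.
We fix this pattern, so the ballots can be written down in logarithmic space.
Deleting the special alternatives shows that $\CC$ also contains all linear orders.

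For distinct $a,b$ among $m\ge4$ alternatives, we define two blocks of voters.
\begin{itemize}
\item The \emph{tie block} for $(a,b)$.
In the case of $\Edge$, it is one ballot whose only tie is $\{a,b\}$, and we put $\kappa=0$.
In the case of $\Star$, it has one ballot with center $a$ and isolated vertex~$c$ for each $c\notin\{a,b\}$, and we put $\kappa=m-3$.
In both cases the block adds $\kappa$ to $E(a,c)$ for every $c\neq a$, adds a further $1$ to $E(a,b)$, and creates no other ties.
\item The \emph{shift block} for $(a,b)$, due to McGarvey~\cite{McG53}.
It consists of the linear orders $a\succ b\succ c_1\succ\dots\succ c_{m-2}$ and $c_{m-2}\succ\dots\succ c_1\succ a\succ b$.
It lowers $y(a)$ by $2$, raises $y(b)$ by~$2$, and changes nothing else in $y$ or $E$.
\end{itemize}

\paragraph{Alternatives.}
Going through the gates in order, we create \emph{levels} $B_1,\dots,B_L$ of alternatives.
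Each alternative $v$ gets a threshold $\theta_v$ and some \emph{wires} $(p,v)$ from earlier levels. Parallel wires are allowed.
\begin{itemize}
\item For an input $g$ with value $i$, create a level $\{g^0,g^1\}$ with no incoming wires.
The threshold of $g^i$ is $-1$ and that of $g^{1-i}$ is $1$.
\item For a gate $g=\mathrm{NOR}(e,f)$, first create a level $\{g^{00},g^{01},g^{10},g^{11}\}$ with thresholds~$3$, where $g^{ij}$ has wires from $e^i$ and $f^j$.
Then create a level $\{g^0,g^1\}$ with thresholds~$1$, where $g^1$ has a wire from $g^{00}$, and $g^0$ has wires from $g^{01}$, $g^{10}$ and $g^{11}$.
\end{itemize}
At most eight wires enter each level.
Let $B=B_1\cup\dots\cup B_L$ and $\AAA=B\cup\{s,t\}$ with two new alternatives $s,t$.
Let $o=g^1$ for the output gate~$g$.
For $x\in\{0,1\}^B$ put
\begin{align*}
\varphi_v(x)=\theta_v-2\sum_{\text{wires }(p,v)}x_p .
\end{align*}
Let $x^*$ describe the evaluation of the circuit: it is $1$ on $g^i$ if $g$ has value $i$, it is $1$ on $g^{ij}$ if the inputs of $g$ have values $i$ and $j$, and it is $0$ elsewhere.
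Thus $x^*$ has exactly one $1$ on each level, and
\begin{align}\label{eq:gate}
\varphi_v(x^*)=-1\ \text{ if }x^*_v=1,\qquad \varphi_v(x^*)\ge1\ \text{ if }x^*_v=0 .
\end{align}

\paragraph{Objective.}
Let $\Lambda$ be the least power of two above $65m^2$.
Put $w_\ell=\Lambda^{L+1-\ell}$ and $w(v)=w_\ell$ for $v\in B_\ell$.
For $p\in B$ let
\begin{align*}
\alpha_p=2\kappa\sum_{\text{wires }(p,v)}w(v).
\end{align*}
These numbers will measure the unwanted ties.
Two alternatives on the same level send equally many wires to each later level, so $\alpha$ is constant on levels.
Therefore $A=\sum_p\alpha_px^*_p$ can be computed without evaluating the circuit.
Define
\begin{align*}
F(x)=\sum_{v\in B}w(v)\,x_v\varphi_v(x)-\Bigl(\sum_{p\in B}x_p-L\Bigr)\Bigl(\sum_{p\in B}\alpha_px_p-A\Bigr)-x_o .
\end{align*}

\begin{lemma}\label{lem:F}
The unique minimizer of $F$ on $\{0,1\}^B$ is $x^*$, and $F(x^*)=-\sum_\ell w_\ell-x^*_o$.
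\end{lemma}

\begin{proof}
The product vanishes at $x^*$, so the value follows from~\eqref{eq:gate}.
Let $x\neq x^*$, let $\ell$ be the first level on which they differ, and put $W=\sum_{j>\ell}w_j\le 2w_\ell/\Lambda$.
We pass from $x^*$ to $x$ and bound the change in each term of~$F$.
\begin{itemize}
\item We have $\varphi_v(x)=\varphi_v(x^*)$ on all levels up to $\ell$.
In the first sum, the levels before $\ell$ are thus unchanged, and level $\ell$ increases by at least $w_\ell$ by~\eqref{eq:gate}.
A level $j>\ell$ contributes $-w_j$ at $x^*$ and at least $-16w_j$ at $x$.
\item The first factor of the product has absolute value at most~$m$.
The second equals $\sum_p\alpha_p(x_p-x^*_p)$.
Only levels $\ell,\dots,L$ contribute to it, and their wires end after level~$\ell$.
So its absolute value is at most $16\kappa W\le16mW$.
\item The last term changes by at most $1\le w_\ell/\Lambda$.
\end{itemize}
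Hence $F(x)-F(x^*)\ge w_\ell-32m^2W-w_\ell/\Lambda\ge w_\ell(1-65m^2/\Lambda)>0$.
\end{proof}

\paragraph{Profile.}
Write $S_x=\{s\}\cup\{v\in B:x_v=1\}$.
We build $\RR$ in three steps.
\begin{enumerate}
\item For each wire $(p,v)$, take the tie block for $(p,v)$ with weight $2w(v)$.
For distinct $a,b\in B$, the number $E(a,b)$ is now $\alpha_a+\alpha_b$ plus $2w(v)$ for each wire $(p,v)$ between $a$ and~$b$.
This is the negative of the coefficient of $x_ax_b$ in~$F$.
By~\eqref{eq:D} and $x_p^2=x_p$, the function $D(S_x)-2F(x)$ is affine in $x$.
Its linear coefficients are even, since all weights are even.
\item For each $v\in B$, cancel the coefficient of $x_v$, if it is nonzero, by a suitably weighted shift block for $(v,t)$ or $(t,v)$.
\item Let $n$ be the number of voters so far, so that $0\le D(S)\le m^2n$ for all $S$.
Add the shift block for $(s,t)$ with weight $m^2n$.
This favors the sets $S_x$ over all other sets by at least $2m^2n$.
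\end{enumerate}
Every median of $\RR$ now has the form $S_x$.
Moreover, $D(S_x)=2F(x)+C$ for all $x$, where $C=D(\{s\})-2F(0)$.

\begin{theorem}\label{thm:hard}
The profile $\RR$ has the unique median $S_{x^*}$.
With $K=C-2\sum_\ell w_\ell-2$, we have $\MP(\RR,\DWO)\le K$ if and only if the circuit outputs~$1$.
Both $\RR$ and $K$ can be computed in logarithmic space.
\end{theorem}

\begin{proof}
The first two claims follow from Lemma~\ref{lem:F}.
The numbers $w_\ell$ are powers of two with polynomially many bits.
All other numbers arise from them by a constant number of rounds of iterated addition and pairwise multiplication, which are possible in logarithmic space~\cite{Vol99}.
\end{proof}

Chen's reduction~\cite{Chen26} remains polynomial for binary weights, so Theorem~\ref{thm:main}(a) follows.
Theorem~\ref{thm:hard} also shows that it is P-hard to decide whether a given alternative belongs to the unique median.
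Both classes of this median are nonempty.

\section{Construction of the Parallel Algorithm}\label{sec:easy}

Now let $\CC$ be as in Theorem~\ref{thm:main}(b).
By heredity there is an $r\ge1$ such that no tie graph of $\CC$ has $\Edge_r$ or $\Star_r$ as an induced subgraph.
Put $k=2r$.
Given a profile, let $d(a,b)$ be the number of voters in whose tie graph $a$ and $b$ have different open neighborhoods.
This is a pseudometric on~$\AAA$.

\begin{lemma}\label{lem:structure}
The functions $E$ and $d$ satisfy
\begin{align}
&|E(a,c)-E(b,c)|\le d(a,b) &&\text{for all }a,b,c\in\AAA,\label{eq:lip}\\
&d(W)\le k^2E(W) &&\text{for all }W\subseteq\AAA\text{ with }|W|\ge k.\label{eq:dense}
\end{align}
\end{lemma}

\begin{proof}
It suffices to consider one voter, for whom \eqref{eq:lip} holds by the definition of~$d$.
For~\eqref{eq:dense} we may assume $|W|=k$, since the general case follows by summing over the $k$-subsets of~$W$.
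If $W$ contains a tie, then $d(W)\le k^2\le k^2E(W)$.
Otherwise $W$ is independent in the tie graph.
Suppose that some $v\notin W$ has both a neighbor and a non-neighbor in~$W$.
If it has $r$ non-neighbors in $W$, we obtain an induced $\Edge_r$.
If not, it has $r$ neighbors in $W$ and we obtain an induced $\Star_r$.
Both are excluded, so all members of $W$ have the same neighborhood and $d(W)=0$.
\end{proof}

From now on we use only \eqref{eq:lip} and~\eqref{eq:dense}, and $y$ may be any integer vector.
Constants may depend on $k$.
We use that comparison, iterated addition, multiplication of two integers, and sorting are in $\NC^1$~\cite{Vol99}.
So is selecting the first of polynomially many candidates that passes an $\NC^1$ test.

\paragraph{Marginal costs.}
Add $1/(m+1)$ to every $y(a)$.
This adds a number in $[0,1)$ to the integer $y(S)-2E(S)$, so every minimizer of the new function minimizes the old one.
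For the analysis, fix a minimizer $S^*$ of the new function and put
\begin{align*}
\mu(a)=y(a)-2\sum_{b\in S^*}E(a,b).
\end{align*}
This number is not an integer, so $\mu(a)\ne0$.
Adding a set $W\subseteq\AAA\setminus S^*$ to $S^*$ changes the objective by $\mu(W)-2E(W)$.
Removing a set $W\subseteq S^*$ changes it by $-\mu(W)-2E(W)$.
Both changes are nonnegative. Hence $S^*=\{a:\mu(a)<0\}$ and
\begin{align}\label{eq:opt}
\sum_{a\in W}|\mu(a)|\ge2E(W)\qquad\text{if }W\subseteq S^*\text{ or }W\subseteq\AAA\setminus S^*.
\end{align}

A \emph{state} is a pair $(I,U)$ of disjoint sets, whose members we regard as accepted and undecided, respectively.
It is \emph{correct} if $I\subseteq S^*\subseteq I\cup U$.
Our aim is to replace a correct state by constantly many states, one of which is correct, while halving~$|U|$.
Fix a correct state, put $u=|U|$, and let $x^*\in\{0,1\}^U$ be the indicator vector of $S^*\cap U$.

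\paragraph{Local scales.}
Let $q$ be a constant positive integer with $u\ge kq$, and put $h=\lceil u/q\rceil$.
Then $k\le h\le 2u/q$.
For $a\in U$, let $\rho(a)$ be the least radius for which the ball $\{b\in U:d(a,b)\le\rho(a)\}$ has at least $h$ members.
Call $a$ \emph{critical} if $|\mu(a)|\le h\rho(a)/k^2$.

\begin{lemma}\label{lem:margin}
Fewer than $4h$ alternatives in $U$ are critical.
\end{lemma}

\begin{proof}
Otherwise there is a set $W$ of $2h$ critical alternatives, all inside or all outside~$S^*$.
Each $a\in W$ has $\rho(a)>0$, because $\mu(a)\neq0$.
At most $h-1$ members of $U$ are at distance less than $\rho(a)$ from~$a$, so at least $h+1$ members of $W$ are at distance at least $\rho(a)$.
By \eqref{eq:opt} and~\eqref{eq:dense},
\begin{align*}
\sum_{a\in W}|\mu(a)|\ge\frac{2d(W)}{k^2}\ge\frac{h+1}{k^2}\sum_{a\in W}\rho(a),
\end{align*}
which contradicts criticality.
\end{proof}

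Next we choose \emph{centers}, as in the density nets of Chan, Dinitz and Gupta~\cite{CDG06}.
As long as possible, choose an alternative of least $\rho$ among those whose ball is disjoint from the balls of all earlier centers.
This stops after at most $q$ steps.
For $a\in U$, let $z(a)$ be the first center whose ball meets the ball of~$a$.
Since $a$ was eligible when $z(a)$ was chosen, we have $\rho(z(a))\le\rho(a)$ and thus $d(a,z(a))\le2\rho(a)$.
By~\eqref{eq:lip} there is a matrix $H\in[-1,1]^{U\times U}$ with
\begin{align*}
E(a,b)-E(z(a),b)=2\rho(a)H_{ab};
\end{align*}
we take row $a$ to be zero if $\rho(a)=0$.
We say that $x\in[0,1]^U$ is \emph{accurate at} $a$ if
\begin{align*}
|(H(x-x^*))_a|\le h/(8k^2).
\end{align*}
Note that $h$, $H$ and accuracy depend on the choice of~$q$.

\begin{lemma}\label{lem:round}
Given a rational vector $x\in[0,1]^U$ with a common denominator, one can compute in $\NC^1$ a list of at most $(q^2+1)^{2q}$ pairs of subsets of $U$ that includes a pair $(J^+,J^-)$ with the following property.
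Among the alternatives at which $x$ is accurate, those in $J^+$ belong to $S^*$, those in $J^-$ do not, and at most $6h$ lie outside $J^+\cup J^-$.
\end{lemma}

\begin{proof}
For $a\in U$ put $\tau(a)=h\rho(a)/(2k^2)$ and
\begin{align*}
v_x(a)=y(a)-2\sum_{b\in I}E(a,b)-2\sum_{b\in U}\bigl(E(a,b)-E(z(a),b)\bigr)x_b .
\end{align*}
For each center $z$, sort the alternatives with $z(a)=z$ twice: by increasing $v_x+\tau$, and by decreasing $v_x-\tau$.
In each of these at most $2q$ sequences choose a prefix whose length is a multiple of $\lceil u/q^2\rceil$.
Let $J^+$ and $J^-$ be the unions of the prefixes of the first and second kind.
The list consists of the results of all such choices.

For the analysis put $\lambda_z=2\sum_{b\in U}E(z,b)x^*_b$, so that $\mu(a)=v_{x^*}(a)-\lambda_{z(a)}$.
The sets
\begin{align*}
P^+=\{a:v_x(a)+\tau(a)<\lambda_{z(a)}\},\qquad P^-=\{a:v_x(a)-\tau(a)>\lambda_{z(a)}\}
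\end{align*}
are unions of prefixes of the respective sequences.
If $x$ is accurate at $a$, then
\begin{align*}
|v_x(a)-v_{x^*}(a)|=4\rho(a)\,|(H(x-x^*))_a|\le\tau(a).
\end{align*}
For such an $a$, membership in $P^+$ implies $\mu(a)<0$, and membership in $P^-$ implies $\mu(a)>0$.
If it is in neither set, then $|\mu(a)|\le2\tau(a)$, so it is critical.
By Lemma~\ref{lem:margin} this happens fewer than $4h$ times.
Rounding the prefix lengths down to multiples of $\lceil u/q^2\rceil$ gives a pair on the list and removes at most $2q\cdot u/q^2\le2h$ further alternatives.
\end{proof}

It remains to find vectors that are accurate almost everywhere.
The next lemma is a deterministic form of the sampling and weak regularity arguments of~\cite{FK99,FKV04}.

\begin{lemma}\label{lem:net}
One can compute in $\NC^1$ a list of vectors in $[0,1]^U$, one of which is accurate at all but at most $h$ alternatives.
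The length of the list and the common denominator of its entries are bounded in terms of $k$ and~$q$.
\end{lemma}

\begin{proof}
Put $c=24k^2q^2$.
Round the entries of $H$ toward zero to multiples of $1/c$, which takes constantly many comparisons per entry.
Call the result $\tilde H$ and put $G=\tilde H^{\mathsf T}\tilde H/u$.
This is the average of the outer products of the rows of $\tilde H$ with themselves.
For a sequence $Q$ of $c^4$ rows, let $G_Q$ be the same average taken over~$Q$.
If the rows in $Q$ are independent and uniformly random, then each entry of $G_Q-G$ has mean $0$ and variance at most $c^{-4}$.
So some $Q$ satisfies $\|G_Q-G\|_F\le u/c^2$ in the Frobenius norm.
We test all $u^{c^4}$ sequences in parallel and keep the first such~$Q$.

Group the members of $U$ according to the entries of their columns in the rows of $Q$.
There are at most $(2c+1)^{c^4}$ groups.
List all vectors that are constant on each group and take values in $\{0,1/c,\dots,1\}$.

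Some listed $x$ is, on each group, within $1/c$ of the mean of $x^*$ on that group.
Put $\delta=x-x^*\in[-1,1]^U$.
Then $|(\tilde H\delta)_a|\le u/c$ for every row $a$ in $Q$, and so
\begin{align*}
\frac{\|\tilde H\delta\|_2^2}{u}=\delta^{\mathsf T}G\delta\le\delta^{\mathsf T}G_Q\delta+\|G_Q-G\|_F\,\|\delta\|_2^2\le\frac{2u^2}{c^2}.
\end{align*}
Every entry of $(H-\tilde H)\delta$ has absolute value at most $u/c$.
Hence $\|H\delta\|_2\le3u^{3/2}/c$.
If $x$ is not accurate at $a$, then $|(H\delta)_a|>u/(8k^2q)$.
The number of such $a$ is therefore at most $(9u^3/c^2)\cdot(8k^2q/u)^2=u/q^2\le h$.
\end{proof}

We now apply Lemma~\ref{lem:round} twice.
The first application makes few errors, and this allows the second to make none.

\begin{lemma}\label{lem:halve}
Given a state with $u\ge2688k^3$ undecided alternatives, one can compute in $\NC^1$ constantly many states with at most $u/2$ undecided alternatives each.
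If the given state is correct, then so is one of the new states.
\end{lemma}

\begin{proof}
The computations above do not use $S^*$ and can be run on any state.
Assume that the state is correct.

First take $q=2688k^2$, and apply Lemma~\ref{lem:round} to every vector from Lemma~\ref{lem:net}.
For one of the resulting pairs, $J^+$ differs from $S^*\cap U$ in at most $7h\le14u/q=u/(192k^2)$ alternatives.

Then take $q=24$, recompute $h$, the centers and $H$, and apply Lemma~\ref{lem:round} to the indicator vector $x$ of every set $J^+$ from the first step.
For the good set $J^+$ and every $a\in U$,
\begin{align*}
|(H(x-x^*))_a|\le\|x-x^*\|_1\le u/(192k^2)\le h/(8k^2).
\end{align*}
So this $x$ is accurate everywhere.
Consequently one of the new pairs $(J^+,J^-)$ yields a correct state $(I\cup J^+,\,U\setminus(J^+\cup J^-))$ with at most $6h\le u/2$ undecided alternatives.
Output the states of all new pairs that leave at most $u/2$ alternatives undecided.
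\end{proof}

\begin{theorem}\label{thm:easy}
Fix $k\ge2$.
Given an integer vector $y$, a symmetric nonnegative integer matrix $E$ with zero diagonal, and an integer pseudometric $d$ that satisfy \eqref{eq:lip} and~\eqref{eq:dense}, all in binary, a set minimizing $y(S)-2E(S)$ can be computed in $\NC^2$.
\end{theorem}

\begin{proof}
Start with the correct state $(\emptyset,\AAA)$.
In each round, apply Lemma~\ref{lem:halve} in parallel to all states with at least $2688k^3$ undecided alternatives, and keep the others.
There are at most $\log_2m$ rounds, each in $\NC^1$.
Each round multiplies the number of states by at most a constant, so we end with polynomially many states, one of which is correct.
For each final state $(I,U)$, evaluate the constantly many sets between $I$ and $I\cup U$.
One of the evaluated sets is $S^*$, so the best of them is a minimizer.
\end{proof}

Since $y$, $E$, $d$ and $D(\emptyset)$ can be computed from the profile in $\NC^1$, Theorem~\ref{thm:main}(b) follows from~\eqref{eq:D} and Lemma~\ref{lem:structure}.
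If both output classes must be nonempty, we try all choices of one accepted and one rejected alternative.
Each choice leaves an instance of Theorem~\ref{thm:easy} on the other alternatives.
The exponent in the circuit size is very large, so the algorithm serves to classify the problem and is not meant for practical use.

Taking $d=E$ in Theorem~\ref{thm:easy} gives a statement about flow networks.
If the capacities between the nodes other than $s$ and $t$ form a pseudometric, then a minimum $s$-$t$-cut can be found in $\NC^2$, whatever the capacities at $s$ and $t$ are.

\section{Construction with Three Voters}\label{sec:three}

We turn to unweighted profiles.
Take a bipartite graph with $M\ge1$ edges and no isolated vertices.
Let $n_L$ be the number of its left vertices and $\nu$ the size of a maximum matching.

\paragraph{Digraph.}
Create nodes $a_1,\dots,a_{2M}$, one for each end of each edge, numbered so that the ends at the same vertex are consecutive.
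Put $\sigma_j=1$ if $a_j$ is the first node of a left vertex, $\sigma_j=-1$ if it is the last node of a right vertex, and $\sigma_j=0$ otherwise.
We add the following arcs and give each a color.
\begin{itemize}
\item If $a_j$ and $a_{j+1}$ belong to the same vertex, add $(a_j,a_{j+1})$. Its color is $1$ for even $j$ and $2$ for odd~$j$.
\item For each edge $e\in\{1,\dots,M\}$, with left end $a_i$ and right end $a_j$, add two nodes $b_e,c_e$ and the arcs $(a_i,b_e)$, $(b_e,c_e)$, $(c_e,a_j)$. Their colors are $3$, $1$, $3$.
\end{itemize}
Arcs of the same color have no node in common.

\paragraph{Positions.}
Put $\pi_j=\sigma_j-4j-1$.
Using integers $\xi_e\ge20M$ to be chosen below, we give every node three positions.
\begin{center}
\begin{tabular}{lcccc}
\toprule
node & $p_1$ & $p_2$ & $p_3$ & $p=p_1+p_2+p_3$\\
\midrule
$a_j$, $j$ even & $2j+1$ & $2j$ & $\pi_j$ & $\sigma_j$\\
$a_j$, $j$ odd & $2j-2$ & $2j+3$ & $\pi_j$ & $\sigma_j$\\
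$b_e$, left end $a_i$ & $\xi_e+1$ & $-\xi_e-\pi_i$ & $\pi_i-1$ & $0$\\
$c_e$, right end $a_j$ & $\xi_e$ & $-\xi_e-\pi_j-1$ & $\pi_j+1$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Every arc $(v,v')$ of color $\gamma$ satisfies $p_\gamma(v)=p_\gamma(v')+1$.

We need all three maps to be injective.
The map $p_3$ is injective, because $a_j$ and its neighbor of color $3$ get different values in $\{-4j-2,-4j-1,-4j\}$.
On the nodes $a_j$, the maps $p_1$ and $p_2$ are injective with values in $[0,4M+1]$.
The values $p_2(b_e)$ and $p_2(c_e)$ are different and lie in $(-\xi_e,-\xi_e+9M]$, so they are negative.
Thus collisions can only occur between the nodes $b_e,c_e$ of different edges.
There are two ways to avoid them.
\begin{itemize}
\item Take $\xi_e=20Me$. This can be done in logarithmic space.
\item Choose the $\xi_e$ one after another from $[20M,40M]$.
Each earlier edge forbids at most seven values, so a random value works with probability above $1/2$.
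With tables of the used positions, this takes expected time $O(M)$ in total.
\end{itemize}

\paragraph{Profile.}
Let $T=1+\max_e\xi_e$, so that all positions lie in $\{-T,\dots,T\}$.
The alternatives are the nodes together with enough \emph{fillers} to make $m=2T+1$.
Extend each $p_\gamma$ to a bijection onto $\{-T,\dots,T\}$ by giving the unused positions to the fillers in increasing order.
Voter $\gamma\in\{1,2,3\}$ ranks the alternatives by decreasing $p_\gamma$, except that the two ends of each arc of color $\gamma$ are tied.
These ends are consecutive, so the ballot is a weak order.

\begin{theorem}\label{thm:three}
The profile $\RR$ consists of three unweighted weak orders with indifference classes of size at most two, and
\begin{align*}
\MP(\RR,\DWO)=D(\emptyset)+2\Bigl(\nu-n_L-\sum_{\textup{fillers }f}\max\{0,p(f)\}\Bigr).
\end{align*}
Hence computing the size of a maximum bipartite matching reduces to computing $\MP(\RR,\DWO)$ for such profiles.
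The reduction can be carried out in logarithmic space or, with $O(M)$ alternatives, in expected time $O(M)$.
\end{theorem}

\begin{proof}
Before any ties are made, we have $E=0$ and $y(v)=-2p(v)$ for every alternative~$v$.
Tying $v$ with the alternative $v'$ directly below it raises $y(v)$ by $2$, leaves $y(v')$ unchanged, and raises $E(v,v')$ by~$1$.
By~\eqref{eq:D}, this adds $2$ to $D(S)-D(\emptyset)$ if $v\in S$ and $v'\notin S$, and adds $0$ otherwise.
So $D(S)=D(\emptyset)+2(\operatorname{out}(S)-p(S))$, where $\operatorname{out}(S)$ counts the arcs leaving~$S$.

The fillers have no arcs, so in a median each filler $f$ contributes $-\max\{0,p(f)\}$ to $\operatorname{out}(S)-p(S)$.
For the remaining nodes, add a source with an arc to every $a_j$ with $\sigma_j=1$, and a sink with an arc from every $a_j$ with $\sigma_j=-1$.
Give all arcs capacity~$1$.
For a set $S$ of nodes, the cut formed by $S$ and the source has capacity $\operatorname{out}(S)-p(S)+n_L$.

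Every path from the source to the sink uses the source arc of one left vertex, the three arcs of one incident edge, and the sink arc of the right vertex of that edge.
Arc-disjoint paths therefore give a matching.
Conversely, the edges of a matching extend to arc-disjoint paths.
So the maximum flow and the minimum cut have value~$\nu$, which proves the formula.

Finally, $D(\emptyset)$ is $3\binom m2$ minus the number of colored arcs.
Thus all terms on the right other than $\nu$ can be computed within the stated bounds.
\end{proof}

\end{document}
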